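# CONSISTENCY OF APPROXIMATE MAXIMUM LIKELIHOOD ESTIMATORS UNDER EVERY LOSS OF INFORMATION: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

Consider a family of distributions that is separable in total variation. Suppose that i.i.d. observations are seen only through a known Markov kernel, as with censoring, grouping or measurement error. We determine the families for which, whatever the kernel, approximate maximum likelihood estimators (AMLEs) exist and are Hellinger consistent for the law of the observed data. They are exactly the families whose minimax coding regret, the logarithm of the Shtarkov integral, is $o(n)$. For any other family there is a kernel, preserving identifiability, under which either the likelihood is unbounded or all AMLEs are inconsistent at some parameter value. If the family is convex, this kernel need alter only an arbitrarily small fraction of the observations. When only kernels with a density are allowed, the necessary and sufficient condition is an integrable envelope. For kernels with a bounded density it is uniform integrability. The results are applied to concave distributions, increasing failure rate distributions and Gaussian shifts.

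**1. Introduction.** General conditions for the consistency of maximum likelihood were given by Wald (1949), Kiefer and Wolfowitz (1956) and Perlman (1972). Wang (1985) brought nonparametric families within this theory by comparing each parameter with a convex combination of itself and the true one. Pfanzagl (1988), van de Geer (1993) and van der Vaart and Wellner (2000) developed the convex case further.

Wang also showed that consistency for concave distributions, and for distributions with bounded increasing failure rate, persists under right censoring with a known law and unrecorded censoring indicators. This suggests a general question. For which families can maximum likelihood be trusted however the data are degraded? Local asymptotic normality is preserved under loss of information (Le Cam and Yang, 1988). Consistency has mostly been studied one type of mechanism at a time. See Maathuis and Wellner (2008) for a failure, and Zou, Hu, Kremling and Näf (2026) for recent work on data missing at random.

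Consistency with complete data is not enough. Suppose that 99 percent of a sample from a concave distribution is observed exactly, and that each remaining value is known only to lie in a certain random union of intervals. We shall see that every AMLE can then be inconsistent, although discarding the incomplete records would restore consistency.

The answer involves the integral introduced by Shtarkov (1987),

$$S_n=\int\sup_\theta\prod_{i=1}^n f_\theta(x_i)\,d\mu^n,$$

whose logarithm is the minimax regret in coding $n$ observations. For a separable family and i.i.d. sampling, Theorem 4.1 gives a dichotomy. If $\log S_n=o(n)$, all AMLEs are strongly consistent for the law of the observed data under all known mechanisms, with an exponential bound that is free of the mechanism. Otherwise there is an identifiable mechanism under which no consistent AMLE exists. For convex families that mechanism can be arbitrarily slight. Theorem 4.2 solves the same problem for two narrower classes of mechanisms.

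The closest earlier characterization is due to Vapnik and Chervonenkis (see Vapnik, 1998, Chapter 3). For densities bounded away from zero and infinity, it equates a one-sided uniform law of large numbers with convergence of the maximal average log likelihood to its population value. It concerns that value rather than the estimator, and it treats a single experiment. On the side of sufficiency, it is well known that finite $L_1$ bracketing is preserved by Markov kernels; we show that bracketing is not necessary. Barron and Cover (1991) bound risk by two-part code lengths, and Grünwald and Mehta (2019) bound it by generalized Shtarkov integrals. The test function in Lemma 2.2 is taken from Baraud and Birgé (2018). Lemma 3.1 is a one-sided relative of the shattering theorems of Vapnik and Chervonenkis and of Talagrand (1987).

The main point of the paper is necessity. Linear regret forces the family to overfit, but overfitting need not cause inconsistency, because all parameter values may gain equally from it. To turn the gain into a bias we use mechanisms that resemble Wang's. They mix exact values with an unlabeled background whose weight depends on the parameter.

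Section 2 proves sufficiency. Section 3 constructs the mechanisms, Section 4 gives the characterizations, and Section 5 contains applications.

**2. Sufficient conditions based on the Shtarkov integral.** Let $\mathscr P=\{P_\theta:\theta\in\Theta\}$ be a family of distinct probability measures on a measurable space $\mathscr X$. Write

$$\|P-Q\|=\int|p-q|,\qquad H^2(P,Q)=\int(\sqrt p-\sqrt q)^2 .$$

These distances define the same topology, and *we assume throughout that $\mathscr P$ is separable in it*. Such a family is dominated, with densities $f_\theta$. Conversely, every dominated family on a countably generated $\sigma$-field is separable. We write $P\psi=\int\psi\,dP$, and $\mathbb P_n$ is the empirical measure of the observed data.

DEFINITION 2.1. A *mechanism* is a Markov kernel $K$ from $\mathscr X$ to a measurable space $\mathscr Y$. Under $K$ one observes i.i.d. variables $Y_1,Y_2,\dots$ with law $Q_\theta=KP_\theta$. The mechanism is *identifiable* if $\theta\mapsto Q_\theta$ is one-to-one. It is *dominated* if $K(x,dy)=k(x,y)\lambda(dy)$ for a probability $\lambda$ and a jointly measurable $k$. It is *bounded* if in addition $k$ is bounded.

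The family $K\mathscr P=\{Q_\theta\}$ is again separable. Let $g_\theta$ be its densities, and let $L_n(\theta)=\prod_{i\le n}g_\theta(Y_i)$. Open subsets of $\Theta$ refer to the distance $H(Q_\theta,Q_{\theta'})$.

We always use finite versions of the densities with the following property, which plays the part of Wang's Assumption 4. There is a countable $D\subset\Theta$ such that each $\theta$ is the limit of a sequence $\theta_j\in D$ with $g_\theta\le\liminf_j g_{\theta_j}$ everywhere. Such versions exist: take a sequence that converges in $L_1$ and a.e., and use its lower limit, replaced by zero where it is infinite.

For open $U$ we then have $\sup_U L_n=\sup_{U\cap D}L_n$. By passing to a.e. convergent subsequences one sees that, up to null sets, the last supremum is the same for all countable dense sets $D$ and all versions. In proofs we may therefore take suprema over any convenient countable dense set.

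DEFINITION 2.2. A sequence $\{T_n\}$ is an *AMLE* if, under every parameter value,

$$n^{-1}\log[\sup\nolimits_\Theta L_n/L_n(T_n)]\to0\quad\text{a.s.}$$

Maximum likelihood *succeeds* under $K$ if, for every true value $\theta_0$, the likelihood is a.s. bounded and every AMLE satisfies $H(Q_{T_n},Q_{\theta_0})\to0$ a.s. It *breaks down* if one of the following holds.

(B1) Under every parameter value, a.s. $\sup_\Theta L_n=\infty$ for all large $n$.

(B2) The likelihood is a.s. bounded, but some $\theta_0$ has an open neighborhood $V$ such that, a.s. under $\theta_0$,

$$\liminf_n n^{-1}\log[\sup\nolimits_\Theta L_n/\sup\nolimits_V L_n]>0 .$$

Under (B1) there is no AMLE. Under (B2) AMLEs exist, and under $\theta_0$ all of them eventually stay outside $V$. Wang's definition of an AMLE omits the factor $n^{-1}$. Since her estimators also exist whenever the likelihood is bounded, our results hold with either definition.

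The integral $S_n=S_n(\mathscr P)$ is the total mass of the least measure lying above all the $P_\theta^n$. Hence

$$1\le S_n\le S_{n+1},\qquad S_{n+m}\le S_nS_m,\qquad S_n(K\mathscr P)\le S_n(\mathscr P).\tag{2.1}$$

In particular the *regret rate*

$$R(\mathscr P)=\lim_n n^{-1}\log S_n=\inf_n n^{-1}\log S_n$$

exists. It is finite exactly when $S_1<\infty$, that is, when the envelope $\sup_\theta f_\theta$ is integrable. If each density lies a.e. below one of $N$ nonnegative functions of integral at most $1+\varepsilon$, then

$$S_n\le N(1+\varepsilon)^n.\tag{2.2}$$

The first lemma is a familiar kind of bound; compare Haussler and Opper (1997).

LEMMA 2.1. *If $S_n<\infty$ and $r^2=2n^{-1}\log(6S_n)$, the family is covered by at most $2S_n$ closed Hellinger balls of radius $r$ centered in it. In particular, $R=0$ implies total boundedness.*

PROOF. Otherwise there are $N=\lfloor2S_n\rfloor+1\le3S_n$ members at mutual distances greater than $r$. Their $n$-fold product densities satisfy $\int\min(p_j,p_l)\le e^{-nr^2/2}=(6S_n)^{-1}$. Since $\max_jp_j\ge\sum_jp_j-\sum_{j<l}\min(p_j,p_l)$, we obtain $S_n\ge N-N^2/(12S_n)\ge3N/4>S_n$, a contradiction. □

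LEMMA 2.2. *Let $Q_0,Q_1$ have densities $g_0,g_1$. Put $h=H(Q_0,Q_1)$ and $\psi=(\sqrt{g_1}-\sqrt{g_0})/(\sqrt{g_1}+\sqrt{g_0})$, with $0/0=0$. Then $Q_0\psi\le-h^2/4$ and $Q_0\psi^2\le h^2$. Moreover $Q\psi\ge0$ for every $Q$ with a density and $H(Q,Q_1)\le h/9$.*

PROOF. Let $a=\sqrt{g_0}$, $b=\sqrt{g_1}$ and $m=(a+b)/2$. Since $\int\psi m^2=0$,

$$Q_0\psi=\int\psi(a^2-m^2)=-\int(b-a)^2\,\frac{a+m}{4m}\le-\frac{h^2}4 .$$

By symmetry $Q_1\psi\ge h^2/4$. Both $|\psi|a$ and $|\psi|b$ are at most $|b-a|$, which gives the second claim. If $Q$ has root density $b+e$, it also gives $Q\psi\ge h^2/4-2h\|e\|_2-\|e\|_2^2$. This is nonnegative when $\|e\|_2\le h/9$. □

THEOREM 2.1. *For every mechanism $K$, true value $\theta_0$, $s>0$ and $a\ge0$,*

$$\Pr\Big\{\sup_{H(Q_\theta,Q_{\theta_0})>s}L_n(\theta)>e^{-a}L_n(\theta_0)\Big\}\le4\,S_n(K\mathscr P)^2\exp\Big(\frac a2-\frac{ns^2}{320}\Big).\tag{2.3}$$

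*Consequently maximum likelihood succeeds under $K$ if $R(K\mathscr P)=0$, and under every mechanism if $R(\mathscr P)=0$.*

PROOF. Write $S_n=S_n(K\mathscr P)$, which we may assume finite, and take $r$ from Lemma 2.1. If $s<10r$, the right side of (2.3) exceeds $4S_n^2(6S_n)^{-5/8}>1$. So let $s\ge10r$.

Consider a ball of the cover that contains a point at distance greater than $s$ from $Q_0=Q_{\theta_0}$. Its center $Q_1$ is at distance $h\ge0.9s\ge9r$ from $Q_0$. Let $\psi$ be as in Lemma 2.2. Let $E$ be the set of samples $y\in\mathscr Y^n$ for which some $\theta\in D$ in the ball has $L_n(\theta)>e^{-a}L_n(\theta_0)$, and let $\theta(y)$ be the first such $\theta$.

The positive function

$$\chi(y,z)=\prod_{i=1}^n\Big(1+\frac{\psi(z_i)-\psi(y_i)}{16}\Big)$$

averages to one over the $2^n$ exchanges $y_i\leftrightarrow z_i$. The integrand of $S_{2n}$ is invariant under these exchanges. Therefore

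$$S_{2n}=\int\chi(y,z)\sup_\theta\prod_{i=1}^n g_\theta(y_i)g_\theta(z_i).$$

Restrict the integral to $y\in E$, replace the supremum by the value at $\theta(y)$, and integrate out $z$. Since $Q_{\theta(y)}\psi\ge0$,

$$S_{2n}\ge e^{-a}\,\mathrm E\Big[1_E\prod_i\big(1-\psi(Y_i)/16\big)\Big].$$

From $(1-v)^{-1}\le1+v+2v^2$ for $|v|\le1/2$ we get $Q_0(1-\psi/16)^{-1}\le1-h^2/128$. The Cauchy–Schwarz inequality now gives

$$\Pr(E)^2\le e^aS_{2n}e^{-nh^2/128}\le e^aS_n^2e^{-ns^2/160}.$$

Summing $\Pr(E)$ over at most $2S_n$ balls proves (2.3).

If $R(K\mathscr P)=0$, the likelihood is a.s. bounded because $S_n<\infty$. Take $a=ns^2/320$ and apply the Borel–Cantelli lemma. The last assertion follows from (2.1). □

Call $\mathscr P$ *uniformly integrable* if its densities with respect to a dominating probability $\mu$ are uniformly integrable. This does not depend on $\mu$.

THEOREM 2.2. *Maximum likelihood succeeds under $K$ if* (i) *$K$ is dominated and $S_1(\mathscr P)<\infty$, or* (ii) *$K$ is bounded and $\mathscr P$ is uniformly integrable.*

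PROOF. Fix a finite measure $\mu'$ and $\varepsilon>0$, and consider all subprobabilities $P\le\mu'$. Approximate $k$ within $\varepsilon$ in $L_1(\mu'\times\lambda)$ by a finite sum $k'=\sum_l1_{A_l}(x)h_l(y)$. The density $g_P$ of $KP$ satisfies

$$\Big|g_P-\sum_lP(A_l)h_l\Big|\le e,\qquad\text{where } e(y)=\int|k-k'|\,d\mu'\text{ and }\int e\,d\lambda\le\varepsilon .$$

Choose $\delta>0$ with $\delta\sum_l\int|h_l|\,d\lambda\le\varepsilon$. Divide the measures $P$ into finitely many classes, within each of which every $P(A_l)$ varies by at most $\delta$. If $P'$ represents the class of $P$, then $g_P\le g_{P'}+2e+\delta\sum_l|h_l|$. The right side has integral at most $1+3\varepsilon$.

In case (i), take for $\mu'$ the measure whose density is the envelope. In case (ii), choose $c$ with $\int(f_\theta-c)_+\,d\mu\le\varepsilon$ for all $\theta$, and take $\mu'=c\mu$. The part $(f_\theta-c)_+$ adds at most $\varepsilon\sup k$ to $g_\theta$. In both cases (2.2) gives $R(K\mathscr P)=0$ on letting $\varepsilon\to0$, and Theorem 2.1 applies. □

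**3. Some mechanisms under which maximum likelihood breaks down.**

3.1 *Families with an integrable envelope.* In this subsection $S_1<\infty$. We take the densities with respect to a probability $\nu$ for which $0\le f_\theta\le c$, where $c\ge1$ is a constant. The normalized envelope provides one such $\nu$.

The first lemma says that a family with positive regret rate fits almost every finite sample at least as well as a fixed function whose integral exceeds one.

LEMMA 3.1. *There is a measurable $u:\mathscr X\to[0,c]$ with $\int u\,d\nu\ge e^R$ and the following property. For every $k$, for $\nu^k$-almost every $(x_1,\dots,x_k)$ and for every $\delta>0$, some $\theta\in D$ satisfies $f_\theta(x_i)\ge u(x_i)-\delta$ for all $i\le k$.*

PROOF. Replacing $x$ by $(f_\theta(x))_{\theta\in D}$, we may assume that $\mathscr X$ is the compact metric space $[0,c]^D$. Let $m$ be the product of $\nu$ and Lebesgue measure on $Z=\mathscr X\times[0,c]$, and put

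$$F_n=\{((x_i,v_i))_{i\le n}\in Z^n:\ \text{some }\theta\in D\text{ has }v_i<f_\theta(x_i)\text{ for all }i\}.$$

Then $m^n(F_n)=S_n\ge e^{nR}$. Draw $(Z_1,\dots,Z_n)$ from the normalized restriction of $m^n$ to $F_n$, and let $\rho_n$ be the law of its empirical measure. The space of probabilities on $Z$ is compact, so $\rho_n\to\rho$ weakly along a subsequence.

The law of $(Z_1,\dots,Z_k)$ has $m^k$-density at most $1_{F_k}S_{n-k}/S_n\le1_{F_k}$. By exchangeability it differs from $\int\pi^k\,\rho_n(d\pi)$ by $O(k^2/n)$ in total variation. In the limit,

$$\int\pi^k\,\rho(d\pi)\le1_{F_k}\,m^k .$$

We can therefore choose $\pi$ in the support of $\rho$ with $\pi^k(F_k)=1$ for all $k$. Let $A$ be the set where the $m$-absolutely continuous part of $\pi$ has positive density. Then $m^k(A^k\setminus F_k)=0$ for all $k$.

We claim that $m(A)\ge e^R$. If not, outer regularity gives an open $G$ with $\pi(G)=1$ and $m(G)<e^R$. Choose $t\in(0,1)$ and then $\varepsilon>0$ so that $t^{-\varepsilon}(m(G)+tc)<e^R$. The points of $Z^n$ with fewer than $\varepsilon n$ coordinates outside $G$ have $m^n$-measure at most

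$$t^{-\varepsilon n}(m(G)+tc)^n=o(S_n).$$

Thus $\rho_n(O)\to0$ for the open set $O=\{\pi':\pi'(G)>1-\varepsilon\}$, and so $\rho(O)=0$. This is impossible, since $O$ contains the support point $\pi$.

Let $u(x)$ be the Lebesgue measure of the section $A_x$, so that $\int u\,d\nu=m(A)$. If $u(x)>0$, the part of $A_x$ above $u(x)-\delta$ has positive measure. Fubini's theorem and $m^k(A^k\setminus F_k)=0$ now give the stated property for tuples on which $u>0$. Coordinates with $u(x_i)=0$ impose no condition. □

Let $\ell=\{\ell_\theta\}$ be a uniformly bounded family of measurable functions, and let $U$ be open and nonempty. For an i.i.d. sample from $G$, define

$$\Lambda(\ell,U,G)=\lim_n\ \sup_{\theta\in U\cap D}\mathbb P_n\ell_\theta .$$

LEMMA 3.2. *The limit exists a.s. and is a constant. It is convex in $G$, and*

$$|\Lambda(\ell,U,G)-\Lambda(\ell,U,G')|\le\sup|\ell|\cdot\|G-G'\|.$$

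PROOF. The expectations of $\sup_\theta\sum_{i\le n}\ell_\theta(Y_i)$ are subadditive in $n$. Together with the bounded differences inequality and the Borel–Cantelli lemma, this gives the first claim. The Lipschitz bound follows by coupling the two samples so that corresponding terms differ with probability $\|G-G'\|/2$. Finally, a sample from $tG+(1-t)G'$ splits into samples from $G$ and $G'$ with limiting proportions $t$ and $1-t$. Maximizing separately on the two parts proves convexity. □

Put $\Phi(U)=\Lambda(f,U,\nu)$. Lemma 3.1 and the law of large numbers give

$$\Phi(\Theta)\ge\int u\,d\nu\ge e^{R}.\tag{3.1}$$

Below, $*$ is an extra sample point, read as "missing." For a bounded measurable function $b$ we write $b_\theta=P_\theta b$.

THEOREM 3.1. *If $S_1<\infty$ and $\Phi(\Theta)>1$, then* (B2) *holds under an identifiable mechanism. In particular this is so if $0<R<\infty$.*

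PROOF. Let $b$ be bounded, and let $\tau>0$ satisfy $\tau(c+\sup|b|)\le1/2$. Given $x$, report $x$ with probability $\tau/2$, report $*$ with probability $(1+\tau b(x))/2$, and otherwise report an independent draw from $\nu$. With respect to $\nu+\delta_*$, the densities are given by

$$2g_\theta(y)=1+\tau(f_\theta(y)-1-b_\theta)\quad(y\in\mathscr X),\qquad2g_\theta(*)=1+\tau b_\theta .\tag{3.2}$$

They are bounded and bounded away from zero. Also $\|Q_\theta-Q_{\theta'}\|\ge(\tau/2)\|P_\theta-P_{\theta'}\|$. Thus the mechanism is identifiable and leaves the topology of $\Theta$ unchanged.

Let $e_\theta=(f_\theta-1)1_{\mathscr X}$ and $\ell_\theta=\log(1+\tau e_\theta)$. Let $G_\theta$ be the law (3.2) with $b_\theta$ replaced by $0$. All constants in the $O$-terms below depend only on $c$. We have $|\ell_\theta|\le2c\tau$, $\ell_\theta=\tau e_\theta+O(\tau^2)$ and $\|G_\theta-(\nu+\delta_*)/2\|\le\tau$. By Lemma 3.2, for all $U$ and $\theta$,

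$$\Lambda(\ell,U,G_\theta)=\tau(\Phi(U)-1)/2+O(\tau^2).\tag{3.3}$$

CASE 1. $\Phi(V)<\Phi(\Theta)$ for some nonempty open $V$. Take $b=0$ and $\theta_0\in V$. For small $\tau$, (3.3) gives $\Lambda(\ell,V,G_{\theta_0})<\Lambda(\ell,\Theta,G_{\theta_0})$, which is (B2).

CASE 2. $\Phi(V)=\Phi(\Theta)$ for all nonempty open $V$. Put $\beta=(\Phi(\Theta)-1)/2>0$. No point is isolated, since an open singleton has $\Phi=1$. Choose $\theta_0\ne\theta_1$ with

$$\|P_{\theta_0}-P_{\theta_1}\|\le\beta^2/(4c).$$

Choose a bounded $b$ with $b_{\theta_0}=0$ and $b_{\theta_1}=\beta$; an affine function of an indicator will do. The function $\beta-b$ has the same property with the two points exchanged. Take $\tau$ small enough for both functions. Then choose open neighborhoods $V_j$ of $\theta_j$ on which $|b_\theta-b_{\theta_j}|\le\tau^2$.

By Lemma 3.2, $\Lambda(\ell,U,G_{\theta_0})$ and $\Lambda(\ell,U,G_{\theta_1})$ differ by at most $\tau^2\beta^2/4$. Hence the two numbers

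$$\Lambda(\ell,V_1,G_{\theta_0})-\Lambda(\ell,V_0,G_{\theta_0}),\qquad\Lambda(\ell,V_0,G_{\theta_1})-\Lambda(\ell,V_1,G_{\theta_1})$$

have sum at least $-\tau^2\beta^2/2$. Exchanging the two points and replacing $b$ by $\beta-b$ if necessary, we may assume that

$$\Lambda(\ell,V_1,G_{\theta_0})\ge\Lambda(\ell,V_0,G_{\theta_0})-\tau^2\beta^2/4.\tag{3.4}$$

Let $\theta_0$ be the true value. Since $b_{\theta_0}=0$, the data have law $G_{\theta_0}$. On $V_0$ we have $\log2g_\theta=\ell_\theta+O(\tau^3)$. On $V_1$, expanding (3.2) gives

$$\begin{aligned}\log2g_\theta&=\ell_\theta+\tau\beta(1_{\{*\}}-1_{\mathscr X})+\tau^2\beta e_\theta-\tau^2\beta^2/2+O(\tau^3)\\&=(1+\tau\beta)\ell_\theta+\tau\beta(1_{\{*\}}-1_{\mathscr X})-\tau^2\beta^2/2+O(\tau^3).\end{aligned}$$

The term $1_{\{*\}}-1_{\mathscr X}$ is free of $\theta$ and has mean zero. By (3.3), $\Lambda(\ell,V_1,G_{\theta_0})=\tau\beta+O(\tau^2)$. It follows that

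$$\Lambda(\log2g,V_1,G_{\theta_0})=\Lambda(\ell,V_1,G_{\theta_0})+\tau^2\beta^2/2+O(\tau^3).$$

By (3.4), this exceeds $\Lambda(\log2g,V_0,G_{\theta_0})$ by at least $\tau^2\beta^2/4+O(\tau^3)$. For small $\tau$ we obtain (B2) with $V=V_0$. □

This mechanism discards most of the observations. For a convex family that is unnecessary.

THEOREM 3.2. *Let $\mathscr P$ be convex with $0<R<\infty$, and let $0<\eta<1/2$. Then* (B2) *holds under an identifiable mechanism satisfying $K(x,\cdot)\ge(1-\eta)\delta_x$ for all $x$.*

PROOF. Identify $\theta$ with $P_\theta$, and take $D$ closed under rational convex combinations. With $u$ from Lemma 3.1, put

$$p_\theta=(1-\eta)f_\theta+\eta/2,\qquad w=(1-\eta)u+\eta/2,\qquad\bar w=\int w\,d\nu .$$

Then $\gamma=\bar w-(1-\eta/2)$ is positive. For $|b|\le\eta/(4c)$, define

$$K(x,\cdot)=(1-\eta)\delta_x+\big(\eta/2-b(x)w\big)\nu+\big(\eta/2+b(x)\bar w\big)\delta_* .$$

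The densities are $g_\theta=p_\theta-b_\theta w$ on $\mathscr X$ and $g_\theta(*)=\eta/2+b_\theta\bar w$. They lie between $\eta/4$ and $c+1$. Since $\|Q_\theta-Q_{\theta'}\|\ge(1-2\eta)\|P_\theta-P_{\theta'}\|$, the mechanism is identifiable and preserves the topology.

Fix $\theta_0\ne\theta_1$ and let $\theta_t=(1-t)\theta_0+t\theta_1$. For the mechanism with $b=0$, let $\ell_\theta$ be the log density and let $G_t$ be the law of the data under $\theta_t$. By Lemma 3.2, $\varphi(t)=\Lambda(\ell,\Theta,G_t)$ is convex and Lipschitz on $[0,1]$. It therefore has a finite right derivative at zero, and

$$\omega(h)=\varphi(0)-2\varphi(h)+\varphi(2h)=o(h)\qquad(h\downarrow0).$$

If $\Lambda(\ell,V,G_t)<\varphi(t)$ for some $t$ and some open $V\ni\theta_t$, then (B2) holds with $b=0$. Suppose that this never happens. For every open $V\ni\theta_h$, convexity in $G$ gives $2\varphi(h)\le\Lambda(\ell,V,G_0)+\varphi(2h)$, that is,

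$$\Lambda(\ell,V,G_0)\ge\varphi(0)-\omega(h).\tag{3.5}$$

Choose $b$ with $|b|\le\eta/(4c)$, $b_{\theta_0}=0$ and $b_{\theta_1}=\kappa>0$. Under $\theta_0$ the data still have law $G_0$. Let $h\in(0,1/2)$ be rational, and let $V$ be an open neighborhood of $\theta_h$ on which $|b_\theta-\kappa h|\le h^2$. For almost every sample sequence we may choose $T_n\in V\cap D$ with $\mathbb P_n\ell_{T_n}\to\Lambda(\ell,V,G_0)$.

Apply Lemma 3.1 to the observations that fall in $\mathscr X$, and call the resulting parameter $\theta'$. Evaluate the likelihood at $(1-h)T_n+h\theta'$ and let $\delta\to0$. This gives

$$\sup_\theta\mathbb P_n\ell_\theta\ge\mathbb P_n\ell_{T_n}+h\,\mathbb P_n\big[1_{\mathscr X}(w/p_{T_n}-1)\big]-Ch^2,$$

where $C$ depends only on $c$ and $\eta$. With (3.5) we obtain

$$\limsup_n\mathbb P_n[1_{\mathscr X}\,w/p_{T_n}]\le1-\eta/2+\omega(h)/h+Ch.\tag{3.6}$$

On the other hand, uniformly for $\theta\in V$,

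$$\log g_\theta=\ell_\theta+\kappa h\big[(2\bar w/\eta)1_{\{*\}}-1_{\mathscr X}\,w/p_\theta\big]+O(h^2).$$

Since $G_0\{*\}=\eta/2$, (3.5) and (3.6) yield

$$\Lambda(\log g,\Theta,G_0)\ge\varphi(0)+\kappa\gamma h-o(h).$$

Taking $h$ small shows that the left side is strictly greater than $\varphi(0)$. But $b_\theta\to0$ as $\theta\to\theta_0$, so $\Lambda(\log g,V_0,G_0)\le\varphi(0)+o(1)$ as the neighborhood $V_0$ shrinks to $\theta_0$. This proves (B2). □

3.2 *Families without an integrable envelope.* We first describe a way of making any mechanism identifiable. Let $C_1,C_2,\dots$ list the sets $\{f_\theta>f_{\theta'}\}$ with $\theta,\theta'\in D$. The identity $\|P_\theta-P_{\theta'}\|=2\sup_j|P_\theta(C_j)-P_{\theta'}(C_j)|$ holds on $D$, and hence on $\Theta$.

Given $\kappa\in(0,1)$, let $K_0$ choose $j$ with probability $2^{-j}$ and report it together with a random sign of mean $\kappa1_{C_j}(x)$. This mechanism is identifiable, and it has a density between $1-\kappa$ and $1+\kappa$. To *adjoin* $K_0$ to $K$ means to use each with probability $1/2$, on disjoint output spaces.

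The next construction places tall spikes in the densities, as in the examples of Bahadur (1958).

LEMMA 3.3. *If $S_1=\infty$, then* (B1) *holds under an identifiable dominated mechanism. If $\mathscr P$ is also convex, then for each $\eta\in(0,1)$,* (B1) *holds under an identifiable mechanism with $K(x,\cdot)\ge(1-\eta)\delta_x$.*

PROOF. By monotone convergence, for each $j\ge1$ there are a finite partition $\{A_{jl}\}_l$ of $\mathscr X$ and parameters $\theta_{jl}$ such that the numbers $p_{jl}=P_{\theta_{jl}}(A_{jl})$ are positive and have sum at least $4^j$. Partition $[0,1)$ into intervals $I_{jl}$ with lengths proportional to $p_{jl}$. Let $K'$ have the Lebesgue density

$$k(x,y)=\frac12+\sum_{j\ge1}2^{-j-1}\sum_l\frac{1_{A_{jl}}(x)1_{I_{jl}}(y)}{|I_{jl}|}.$$

Then $g_\theta\ge1/2$ for every $\theta$, and $g_{\theta_{jl}}\ge2^{j-1}$ on $I_{jl}$. Thus $\sup_\theta g_\theta=\infty$ a.e. After adjoining $K_0$, all densities are still bounded away from zero. The likelihood is therefore unbounded as soon as one observation comes from $K'$.

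In the convex case, use $(1-\eta)\delta_x+\eta K'(x,\cdot)$ on the disjoint union of $\mathscr X$ and $[0,1)$. If $\theta_0$ is true and $Y_i$ comes from $K'$, then

$$L_n((\theta_0+\theta)/2)\ge2^{-n}g_\theta(Y_i)\prod_{i'\ne i}g_{\theta_0}(Y_{i'}),$$

and the right side is a.s. unbounded in $\theta$. □

LEMMA 3.4. *If $\mathscr P$ is not uniformly integrable and $0<\kappa<1$, there is an identifiable mechanism $K_1$, with density between $1-\kappa$ and $1+\kappa$, such that $0<R(K_1\mathscr P)<\infty$.*

PROOF. For some $\varepsilon>0$ there are sets $B_j$ and parameters $\theta_j$ with $P_{\theta_j}(B_j)\ge2\varepsilon$ and with $\mu(B_j)$ decreasing as fast as we please. Arrange that $P_{\theta_j}(\bigcup_{i>j}B_i)\le\varepsilon$. The sets $A_j=B_j\setminus\bigcup_{i>j}B_i$ are then disjoint, and $P_{\theta_j}(A_j)\ge\varepsilon$.

Let the output be $y\in\{-1,1\}^{\mathbb N}$, with density $1+\kappa\sum_j1_{A_j}(x)y_j$ with respect to independent fair signs. The mean of $y_j$ under $\theta$ is $\kappa P_\theta(A_j)$. This tends to zero for each $\theta$, but not uniformly in $\theta$. So the family of output laws is not totally bounded, and this remains true after adjoining $K_0$. Its regret rate is positive by Lemma 2.1, and finite because the densities are bounded. □

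**4. Necessary and sufficient conditions.** The constructions of Section 3 show that none of the conditions of Section 2 can be weakened.

THEOREM 4.1. *For a separable family $\mathscr P$ the following are equivalent.*

(a) *$\log S_n(\mathscr P)=o(n)$.*

(b) *Maximum likelihood succeeds under every mechanism.*

(c) *Under every identifiable mechanism there is an AMLE such that $H(Q_{T_n},Q_{\theta_0})\to0$ in probability for every true value $\theta_0$.*

*If they hold, the probability in* (2.3) *is at most $4S_n(\mathscr P)^2\exp(a/2-ns^2/320)$ for all $K$ and $\theta_0$.*

*If they fail, maximum likelihood breaks down under an identifiable mechanism, by* (B2) *when $S_1<\infty$ and by* (B1) *when $S_1=\infty$. If moreover $\mathscr P$ is convex, then for any $\eta>0$ the mechanism can be chosen to leave each observation unchanged with probability at least $1-\eta$.*

PROOF. Theorem 2.1 and (2.1) show that (a) implies (b) and the bound. If the likelihood is bounded, the first point of $D$ whose log likelihood is within $1/n$ of the supremum is a measurable AMLE. Hence (b) implies (c). If (a) fails, Theorems 3.1 and 3.2 and Lemma 3.3 supply the stated mechanisms, and either kind of breakdown contradicts (c). □

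Thus pointwise weak consistency of one AMLE for each mechanism already forces an exponential bound that is uniform over all mechanisms and parameters.

THEOREM 4.2. *Let $\mathscr P$ be separable.*

(i) *Maximum likelihood succeeds under every dominated mechanism if and only if $S_1(\mathscr P)<\infty$.*

(ii) *It succeeds under every bounded mechanism if and only if $\mathscr P$ is uniformly integrable. If $\mathscr P$ is not, then for every $\alpha>0$,* (B2) *holds under an identifiable bounded mechanism that is $\alpha$-locally private, meaning that $K(x,\cdot)\le e^\alpha K(x',\cdot)$ for all $x,x'$.*

PROOF. Sufficiency is Theorem 2.2, and necessity in (i) is Lemma 3.3. For (ii), take $K_1$ from Lemma 3.4 with $(1+\kappa)/(1-\kappa)\le e^\alpha$. Apply Theorem 3.1 to the family $K_1\mathscr P$, with $\nu$ the reference probability of $K_1$, to obtain a mechanism $K_2$. The composition $K_2K_1$ is identifiable and satisfies (B2). It is bounded by (3.2), and it inherits the privacy inequality from $K_1$. □

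Condition (a) can be checked without computing $S_n$.

COROLLARY 4.1. *Suppose that the densities with respect to a probability $\nu$ are uniformly bounded. Then the conditions of Theorem 4.1 hold if and only if, for i.i.d. $X_i$ with law $\nu$,*

$$\sup_\theta n^{-1}\sum_{i\le n}f_\theta(X_i)\to1\quad\text{a.s.}$$

PROOF. The limit is $\Phi(\Theta)\ge1$. If it equals one, then $R=0$ by (3.1). If it exceeds one, Theorem 3.1 shows that (b) fails. □

REMARKS. (1) *Success with complete data and an integrable envelope do not imply* (a). Let $r_j$ be the Rademacher functions. Let $P_j$ have density $(1-2^{-j})(1+r_j)$ on $[0,1]$ and an atom of mass $2^{-j}$ at $j+1$. The atom is eventually observed and identifies $j$, so maximum likelihood succeeds with complete data. Also $S_1\le3$. The family is not totally bounded, so $R>0$.

(2) *Finite bracketing is not necessary.* Let $A_j$, $j\ge2$, be independent events with $\nu(A_j)=1/j$, and let $f_j=1+1_{A_j}-1/j$. The empirical frequency of $A_j$ exceeds $\varepsilon$ with probability at most $2^nj^{-\varepsilon n}$. Summing over large $j$ verifies the condition of Corollary 4.1. Yet in any finite partition of the indices some class has $\sum1/j=\infty$, and the envelope of that class equals $2$ a.e.

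(3) *The alternative* (B1) *cannot be removed.* Let $\mathscr P$ consist of the densities on $[0,1]$ with $\int f^2\le4$. This family is convex and uniformly integrable, and $S_1=\infty$. Suppose that $K$ leaves $\sup_\theta g_\theta$ finite a.e. We show that maximum likelihood then succeeds.

Every $f\ge0$ with $\|f\|_2\le1$ lies below a member of $\mathscr P$. So, outside a null set of $y$, the image density of $f$ at $y$ is a bounded linear functional of $f$ on a countable dense rational subspace of $L_2$. Extending it gives versions $g_\theta(y)$ that are continuous on the weakly compact metrizable set $\mathscr P$.

The bounded functions $(g_\theta-g_{\theta_0})/(g_\theta+g_{\theta_0})$ therefore obey the uniform law of large numbers under $\theta_0$. Their means are at most $-H^2(Q_\theta,Q_{\theta_0})/2$, and they dominate $\log[2g_\theta/(g_\theta+g_{\theta_0})]$. Wang's comparison of $\theta$ with $(\theta+\theta_0)/2$ now gives consistency.

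**5. Applications to nonparametric families.**

5.1 *Concave and IFR distributions.* Let $\mathscr C$ be the family of continuous concave distribution functions on $[0,\infty)$. Let $\mathscr I_M$ be the family of continuous distributions on $[0,\infty)$ with increasing failure rate at most $M$. These are the two main examples of Wang (1985).

THEOREM 5.1. *For a subfamily of $\mathscr C$ or of $\mathscr I_M$, maximum likelihood succeeds under every mechanism if and only if $\int_0^\infty\sup_\theta f_\theta(x)\,dx<\infty$. For each of the full families and every $\alpha>0$,* (B2) *holds under an identifiable $\alpha$-locally private mechanism.*

PROOF. Necessity follows from Theorem 4.1. Suppose that the envelope is integrable, and choose $0<a<b<\infty$ so that its integral outside $[a,b]$ is at most $\varepsilon$. On $[a,b]$ the densities and their variations are bounded by $1/a$ in the first family and by $2M$ in the second. Such classes have finite $L_1$ bracketing numbers on $[a,b]$. Hence finitely many functions of integral at most $1+2\varepsilon$ majorize the subfamily, and $R=0$ by (2.2).

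Neither full family is tight, so neither is uniformly integrable. The last claim follows from Theorem 4.2(ii). □

5.2 *Concave distributions with a few censored values.* For $\mathscr C$, breakdown occurs even under coarsening at random in the sense of Heitjan and Rubin (1991). Let $I_0=[0,1]$ and $I_j=(j!,(j+1)!]$ for $j\ge1$, and fix $0<p<\eta<1$. With probability $1-\eta$ the lifetime is reported exactly. Otherwise a set $C$ is reported. It is the union of the interval containing the lifetime and of other intervals $I_j$, each included independently with probability $p$.

THEOREM 5.2. *Under this mechanism,* (B2) *holds for $\mathscr C$ at every true distribution $P_0$ with unbounded support.*

PROOF. Let $\lambda$ be the law of the union obtained by including every interval independently with probability $p$. Under $P$, a reported set has $\lambda$-density $P(C)/p$. The likelihood is bounded, because decreasing densities satisfy $f(x)\le1/x$.

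Since $P_0(C)>0$ for $\lambda$-almost every $C$, we have $\mathrm E[1/P_0(C)]=1/p>1/\eta$. Choose $\delta>0$ with $\eta\,\mathrm E[1/(P_0(C)+\delta)]>1$. The function

$$\Psi(s)=(1-\eta)\log(1-s)+\eta\,\mathrm E\log\Big(1-s+\frac s{P_0(C)+\delta}\Big)$$

vanishes at zero and has a positive derivative there. Fix a rational $s\in(0,1)$ with $\Psi(s)>0$.

Almost surely, infinitely many $I_j$ lie in all the sets reported up to time $n$. The uniform law $U_j$ on $[0,(j+1)!]$ belongs to $\mathscr C$, and $U_j(I_j)\to1$. Compare any $P$ in $V=\{\|P-P_0\|<\delta\}$ with $(1-s)P+sU_j$, and let $j\to\infty$ through these indices. This gives

$$\sup_{\mathscr C}L_n\ \ge\ \sup_VL_n\ \prod_{i\text{ exact}}(1-s)\prod_{i\text{ censored}}\Big(1-s+\frac s{P_0(C_i)+\delta}\Big).$$

By the law of large numbers, the two products together equal $\exp\{n\Psi(s)+o(n)\}$ a.s. □

5.3 *Gaussian shifts.* Let $\Theta$ be a subset of a separable Hilbert space and let $W$ be the isonormal process. Let $P_\theta$ have density $\exp\{W(\theta)-|\theta|^2/2\}$, and put $w(\Theta)=\mathrm E\sup_\theta W(\theta)$. We use the inequality

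$$\mathrm E\exp\sup_t\{Z_t-\tfrac12\operatorname{Var}Z_t\}\le\exp\mathrm E\sup_tZ_t,$$

valid for separable centered Gaussian processes (Vitale, 1996). Its connection with coding regret is developed by Mourtada (2023).

THEOREM 5.3. *In this family, maximum likelihood succeeds under every mechanism if and only if $w(\Theta)<\infty$. It succeeds under every bounded mechanism if and only if $\Theta$ is bounded.*

PROOF. If $\Theta$ is bounded, the densities have bounded second moments and so are uniformly integrable. If $|\theta_j|\to\infty$, the events $\{W(\theta_j)>|\theta_j|^2/2\}$ show that they are not. This proves the second claim.

Vitale's inequality gives $\log S_n\le\sqrt n\,w(\Theta)$. Conversely, $S_1<\infty$ implies uniform integrability and hence boundedness of $\Theta$. Jensen's inequality then gives $w(\Theta)\le\log S_1+\sup|\theta|^2/2<\infty$. Now apply Theorem 4.1. □

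**6. Conclusion.** For separable families and i.i.d. sampling, three conditions govern maximum likelihood with incomplete data. Sublinear regret corresponds to all mechanisms, an integrable envelope to dominated mechanisms, and uniform integrability to bounded mechanisms. The full concave and IFR families satisfy none of the three. Consistency theorems for them, including Wang's, must therefore use the form of the particular censoring scheme.

The converses are qualitative, and the mechanisms of Section 3 are built from the family. They do not decide consistency under a mechanism given in advance. Nor do they determine the worst rate of convergence over all mechanisms when the regret is sublinear; for that rate, (2.3) gives only an upper bound.

## REFERENCES

BAHADUR, R. R. (1958). Examples of inconsistency of maximum likelihood estimates. *Sankhyā* **20** 207–210.

BARAUD, Y. and BIRGÉ, L. (2018). Rho-estimators revisited: General theory and applications. *Ann. Statist.* **46** 3767–3804.

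BARRON, A. R. and COVER, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37** 1034–1054.

GRÜNWALD, P. D. and MEHTA, N. A. (2019). A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. *Proc. Mach. Learn. Res.* **98** 433–465.

HAUSSLER, D. and OPPER, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25** 2451–2492.

HEITJAN, D. F. and RUBIN, D. B. (1991). Ignorability and coarse data. *Ann. Statist.* **19** 2244–2253.

KIEFER, J. and WOLFOWITZ, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

LE CAM, L. and YANG, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16** 483–520.

MAATHUIS, M. H. and WELLNER, J. A. (2008). Inconsistency of the MLE for the joint distribution of interval-censored survival times and continuous marks. *Scand. J. Statist.* **35** 83–103.

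MOURTADA, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

PERLMAN, M. D. (1972). On the strong consistency of approximate maximum likelihood estimators. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 263–281.

PFANZAGL, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* **19** 137–158.

SHTARKOV, YU. M. (1987). Universal sequential coding of single messages. *Problems Inform. Transmission* **23** 175–186.

TALAGRAND, M. (1987). The Glivenko–Cantelli problem. *Ann. Probab.* **15** 837–870.

VAN DE GEER, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21** 14–44.

VAN DER VAART, A. and WELLNER, J. A. (2000). Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. In *High Dimensional Probability II* 115–133. Birkhäuser, Boston.

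VAPNIK, V. N. (1998). *Statistical Learning Theory.* Wiley, New York.

VITALE, R. A. (1996). The Wills functional and Gaussian processes. *Ann. Probab.* **24** 2172–2178.

WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

WANG, J.-L. (1985). Strong consistency of approximate maximum likelihood estimators with applications in nonparametrics. *Ann. Statist.* **13** 932–946.

ZOU, Y., HU, H., KREMLING, G. and NÄF, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113.
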